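\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\Gam}{\Gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\st}{\star}
\newcommand{\ii}{\mathrm i}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
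\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\In}{In}

\begin{document}

\title{Rank and inertia criteria for eigenvalue embedding in quadratic matrix polynomials with symmetry structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} We study when $p$ eigenvalues of an $n\times n$ symmetric, Hermitian, skew, $\st$-even or $\st$-odd quadratic matrix polynomial with nonsingular leading coefficient can be replaced without losing the structure and without spillover. Ganai and Adhikari gave such an update under the hypothesis that a suitable parameter matrix is available. We eliminate this matrix. First, we show that a congruence condition and a rank inequality are necessary and sufficient for the existence of a normalized update, that is, one which also keeps the Gram matrix of the fixed eigenvectors. Next, for a positive definite mass matrix, we show that an inertia inequality decides whether a normalized update can keep it positive definite, and we determine the inertia of the new stiffness matrix. Both criteria allow arbitrary Jordan structures and linearly dependent eigenvectors, and neither uses the fixed eigendata. Finally, for generic polynomials, $p\le n-\sqrt{8n}$, and new eigenvalues distinct from the fixed ones, we prove that every update is a scalar multiple of a normalized one. In that case the criteria decide the unrestricted problem.

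\vskip 2ex
\noindent{\bf Keywords.} Eigenvalue embedding, model updating, no spillover, invariant pair, inertia, isotropic subspace

\vskip 2ex
\noindent{\bf AMS subject classifications.} 15A22, 15A63, 65F18, 93B55\par}

\section{Introduction}

The \emph{structure-preserving eigenvalue embedding problem} (SEEP) comes from the updating of a vibrating model $M\ddot x+D\dot x+Kx=0$. A few eigenvalues are to be moved to prescribed positions. The symmetries of $M,D,K$ must survive, and so must all the other eigenpairs, which are usually unknown. The last requirement is called \emph{no spillover}. In this paper we ask which positions can be prescribed.

Let $\K\in\{\R,\C\}$ and $\st\in\{*,T\}$, with $\st=T$ if $\K=\R$. Fix $\ep_1,\ep_2\in\{1,-1\}$ and put $\eta=\ep_1\ep_2$. A matrix $A$ is \emph{$\ep$-symmetric} if $A^\st=\ep A$. We write $\Q_n=\Q_n(\st,\ep_1,\ep_2)$ for the set of polynomials $Q(\lam)=\lam^2M+\lam D+K\in\K^{n\times n}[\lam]$ with
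\[
M^\st=\ep_1M,\qquad D^\st=\ep_2D,\qquad K^\st=\ep_1K,\qquad \det M\ne0 .
\]
The eight structures are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$(\ep_1,\ep_2)$ & $(1,1)$ & $(1,-1)$ & $(-1,1)$ & $(-1,-1)$\\ \hline
$\st=T$ & symmetric & $T$-even & $T$-odd & skew-symmetric\\
$\st=*$ & Hermitian & $*$-even & $*$-odd & skew-Hermitian
\end{tabular}
\end{center}

A pair $(X,\Lam)$ of matrices over $\K$ is an \emph{invariant pair} of $Q$ if $MX\Lam^2+DX\Lam+KX=0$. Its \emph{Gram matrix} is
\begin{equation}\label{gram}
S=X^\st MX\Lam+\eta\Lam^\st X^\st MX+X^\st DX .
\end{equation}
An invariant pair is a \emph{standard pair} if $\left[\begin{smallmatrix}X\\X\Lam\end{smallmatrix}\right]$ is square and nonsingular. A \emph{splitting of order $p\ge1$} is a standard pair $([X_c\ X_f],\diag(\Lam_c,\Lam_f))$, with $\Lam_c$ of order $p$, whose Gram matrix has the form $\diag(S_c,S_f)$. This form is automatic under the usual assumption $\sigma(\Lam_c)\cap\sigma(\eta\Lam_f^\st)=\emptyset$. As in \cite{GA}, the subscripts $c,f,a$ mark the data that are changed, fixed and aimed at.

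\medskip
\noindent{\bf (P) (Embedding with no spillover)} Given $Q\in\Q_n$, a splitting of order $p$ and $\Lam_a\in\K^{p\times p}$, find $Q_\triangle(\lam)=\lam^2M_\triangle+\lam D_\triangle+K_\triangle\in\Q_n$ for which $([X_a\ X_f],\diag(\Lam_a,\Lam_f))$ is a standard pair for some $X_a\in\K^{n\times p}$.
\medskip

A solution is \emph{normalized, of type $S_a$,} if the Gram matrix of this pair with respect to $Q_\triangle$ is $\diag(S_a,S_f)$, with the same $S_f$ as before. Such a solution keeps the contribution $X_f(\lam I-\Lam_f)^{-1}S_f^{-1}X_f^\st$ of the fixed modes to the transfer function $Q(\lam)^{-1}$.

The main theorem of Ganai and Adhikari \cite[Theorems 3.6 and 3.8]{GA} gives the following. For a nonsingular $P$ put
\begin{equation}\label{ThetaR}
\Theta=P\Lam_aP^{-1},\qquad M_c=X_c^\st MX_c,\qquad R=S_c+M_c(\Theta-\Lam_c).
\end{equation}
If $R$ is nonsingular and $S_c\Theta$ is $\ep_1$-symmetric, then
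\begin{equation}\label{GAformula}
Q(\lam)+(\lam MX_c+MX_c\Lam_c+DX_c)\,(\Lam_c-\Theta)R^{-1}\,(\lam X_c^\st M+\eta\Lam_c^\st X_c^\st M+X_c^\st D)
\end{equation}
has the structure of $Q$ and has the invariant pairs $(X_cP,\Lam_a)$ and $(X_f,\Lam_f)$. (Their proof uses the spectral assumption only to make the Gram matrix block diagonal.) For simple eigenvalues, each replaced by one of the same kind, they list matrices $P$ that satisfy the symmetry condition, but the nonsingularity of $R$ remains a hypothesis. To keep $M$ and $K$ positive definite, one must in addition find a $P$ that satisfies a nonlinear matrix inequality. This leaves open when a suitable $P$ exists, and whether other updates can succeed when it does not.

For real symmetric polynomials, the closest earlier works are those of Chu, Chu and Lin \cite{CCL}, who treat positive definiteness, and of Kuo and Datta \cite{KD}. Both contain necessary and sufficient solvability conditions. Their updates are again expressed through a parameter matrix subject to matrix equations or inequalities; for this comparison we rely on the account in \cite[Remark 4.2]{GA}. Mao and Dai \cite{MD} treat gyroscopic systems with positive definite mass and stiffness. Updating by spectral decomposition appears in Lancaster \cite{L} and Chu and Xu \cite{CX}. Recently Zhao, Yuan and Liu \cite{ZYL} extended that decomposition to all eight structures, and Zhao, Wang and Ma \cite{ZWM} used its palindromic version to obtain a sufficient solvability condition. We are not aware of an earlier exact criterion from which the parameter matrix has been eliminated.

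Our main result, Theorem \ref{main}, gives such criteria. They involve two explicit pencils of order at most $p$, one built from the measured data and one from the target.
\begin{itemize}
\item For every structure, a normalized solution of type $S_a$ exists exactly when $S_a$ is congruent to $S_c$ and the two pencils satisfy a rank inequality.
\item If $M>0$, replacing ranks by numbers of positive eigenvalues gives the exact condition for a normalized solution with $M_\triangle>0$. The inertia of $K_\triangle$ is then determined.
\item In both cases, if there is any such solution, there is one of the form \eqref{GAformula}.
\item If $Q$ lies in a certain open dense set, $p\le n-\sqrt{8n}$ and $\sigma(\Lam_a)\cap\sigma(\Lam_f)=\emptyset$, these conditions decide {\bf (P)} itself, with no normalization and no assumption on $X_a$.
\end{itemize}

Section 2 recalls the spectral decomposition and proves the two results on isotropic subspaces on which the criteria rest. Section 3 describes the perturbations that keep the fixed pair. Section 4 contains the main theorem, and Section 5 gives two examples.

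\medskip
\noindent{\bf Notation.} The spectrum of $A$ is $\sigma(A)$. We write $A\cong B$ if $A=P^\st BP$ for a nonsingular $P$ over $\K$. For a Hermitian matrix $A$, $\pi(A)$ is the number of positive eigenvalues and $\In(A)$ is the inertia triple. The inverses of $S,S_c,S_f,S_a$ are $\Gam,\Gam_c,\Gam_f,\Gam_a$. Statements about definiteness always refer to the structures with $\ep_1=1$ and either $\st=*$ or $\K=\R$. For these we put $\theta=1$ if $\ep_2=1$ and $\theta=\ii$ if $\ep_2=-1$, so that $\theta S$ is Hermitian whenever $S$ is $\ep_2$-symmetric.

\section{Invariant pairs and isotropic subspaces}

\subsection{Standard pairs of structured polynomials}

\begin{definition}
A pair $(\Lam,S)$ of square matrices over $\K$ is \emph{admissible} if $S$ is nonsingular and $\ep_2$-symmetric, and $S\Lam$ is $\ep_1$-symmetric.
\end{definition}

For an admissible pair, $S\Lam=\eta\Lam^\st S$ and $\Lam\Gam$ is $\ep_1$-symmetric. In particular $\sigma(\Lam)=\sigma(\eta\Lam^\st)$. If $\Lam=\diag(\Lam_1,\Lam_2)$ and $\sigma(\Lam_1)\cap\sigma(\eta\Lam_2^\st)=\emptyset$, then $S$ is block diagonal, by uniqueness for the Sylvester equation.

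The next proposition is the known spectral decomposition; see \cite{CX} and \cite[Theorem 2.2]{ZYL}. We include a short proof.

\begin{proposition}\label{spec}
\begin{itemize}
\item[(a)] If $(X,\Lam)$ is a standard pair of $Q\in\Q_n$ with Gram matrix $S$, then $(\Lam,S)$ is admissible, $X\Gam X^\st=0$, $X\Lam\Gam X^\st=M^{-1}$, and $S\Lam\cong\diag(-K,\eta M)$.
\item[(b)] Let $(\Lam,S)$ be admissible of order $2n$, let $X\in\K^{n\times2n}$, and put $W_j=X\Lam^j\Gam X^\st$. If $W_0=0$ and $W_1$ is nonsingular, then exactly one $Q\in\Q_n$ has $(X,\Lam)$ as a standard pair with Gram matrix $S$. Its coefficients are
\[
M=W_1^{-1},\qquad D=-MW_2M,\qquad K=-(MW_3+DW_2)M .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put
\[
\cZ=\mat{X\\X\Lam},\qquad \cA=\mat{D&M\\ \eta M&0},\qquad \cB=\mat{-K&0\\0&\eta M}.
\]
(a) We have $S=\cZ^\st\cA\cZ$, and invariance means $\cA\cZ\Lam=\cB\cZ$. Hence $S\Lam=\cZ^\st\cB\cZ$. Also $\cZ\Gam\cZ^\st=\cA^{-1}$, whose first block column consists of $0$ and $M^{-1}$.

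(b) The matrix $\cZ\Gam\cZ^\st$ is $\ep_2$-symmetric, and its first block column consists of $0$ and the nonsingular $\ep_1$-symmetric matrix $W_1$. So it is nonsingular, and its inverse has the form $\cA$ with $M=W_1^{-1}$ and $D^\st=\ep_2D$. Thus $\cZ$ is nonsingular and $S=\cZ^\st\cA\cZ$. The matrix $\cA\cZ\Lam\cZ^{-1}=\cZ^{-\st}S\Lam\cZ^{-1}$ is $\ep_1$-symmetric with second block row $[0\ \ \eta M]$. It therefore has the form $\cB$, which defines $K$ and proves existence. Multiplying $MX\Lam^2+DX\Lam+KX=0$ by $\Gam X^\st$ and by $\Lam\Gam X^\st$ gives the formulas for $D$ and $K$. Together with (a), they prove uniqueness.
\end{proof}

\subsection{Isotropic subspaces of structured pencils}

In this subsection $\cS,\cH\in\K^{m\times m}$ satisfy $\cS^\st=\ep_2\cS$ and $\cH^\st=\ep_1\cH$, and both may be singular. A matrix $V$, or its range, is \emph{isotropic} if $V^\st\cS V=0$. Choose a basis in which $\cS=\diag(\cS_1,0_z)$ with $\cS_1$ nonsingular, and let $w(\cS)$ be the common dimension of the maximal isotropic subspaces of $\cS_1$. Then $2w(\cS)\le\rank\cS$, and
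\[
\cV_k=\{V\in\K^{m\times k}: V^\st\cS V=0,\ \rank\cS V=k\}
\]
is nonempty exactly when $k\le w(\cS)$.

We use Witt's two classical theorems for nonsingular $\ep_2$-symmetric forms: an isometry between subspaces extends to the whole space, and a common direct summand can be cancelled from a congruence.

Let $G$ be the group of all $g$ over $\K$ with $g^\st\cS_1g=\cS_1$, where we also require $\det g=1$ if $\st=T$. Let $G_\C$ be the complex general linear group if $\st=*$, and the complex special orthogonal or symplectic group of $\cS_1$ if $\st=T$. The group $G_\C$ is connected, and $G$ is either $G_\C$ or a real form of it. This gives the \emph{identity principle}: a holomorphic function on $G_\C$ that vanishes on a nonempty open subset of $G$ is zero.

For $U=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]\in\cV_k$, the \emph{family} of $U$ is the set of all $\left[\begin{smallmatrix}gU_1\\Y\end{smallmatrix}\right]$ with $g\in G$ and $Y\in\K^{z\times k}$. A polynomial in $V$ means a polynomial in the entries of $V$ and their conjugates.

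\begin{lemma}\label{dense}
Let $1\le k\le w(\cS)$ and $U\in\cV_k$.
\begin{itemize}
\item[(a)] $\cV_k$ is dense in the set of isotropic $m\times k$ matrices.
\item[(b)] $\cV_k$ is the family of $U$, unless $(\st,\ep_2)=(T,1)$ and $\rank\cS=2k$. In that case it is the union of the families of $U$ and $\diag(h,I_z)U$, for any reflection $h$ of $\cS_1$.
\item[(c)] A polynomial that does not vanish identically on a family is nonzero on an open dense subset of that family.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The upper block of an isotropic matrix can be written as $BA$, where the columns of $B$ form a basis of a $k$-dimensional isotropic subspace of $\cS_1$. Perturb $A$ to a nonsingular matrix.

(b) By Witt's theorem, the upper block of any $V\in\cV_k$ is $gU_1$ for an isometry $g$. This $g$ lies in $G$ unless $(\st,\ep_2)=(T,1)$ and $\det g=-1$. In that case $gU_1=(gh)(hU_1)$ with $gh\in G$. If $\rank\cS>2k$, some nonisotropic vector is orthogonal to $U_1$, and the reflection in it fixes $U_1$.

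(c) It suffices to show that a polynomial in $(g,Y)$ which vanishes on a nonempty open subset of $G\times\K^{z\times k}$ vanishes everywhere. This is clear in the variable $Y$. In the variable $g$ it follows from real analyticity if $G=G_\C$. Otherwise it follows from the identity principle, since $g^*=\cS_1g^{-1}\cS_1^{-1}$ on $G$, so that the polynomial extends holomorphically to $G_\C$.
\end{proof}

Put $b=2$ if $(\st,\ep_1)=(T,-1)$, and $b=1$ otherwise. Then nonzero $\ep_1$-symmetric $b\times b$ matrices exist, and all of them are nonsingular.

\begin{lemma}\label{prop}
Let $b\le w(\cS)$, and let $\Phi\in\C^{m\times m}$ be $\ep_1$-symmetric. If $V^\st\Phi V=0$ for all $V\in\cV_b$, then $\Phi\in\C\cS$.
\end{lemma}

\begin{proof}
By Lemma \ref{dense}(a), the hypothesis holds for every isotropic $V\in\K^{m\times b}$. If $\K=\R$, we treat the real and imaginary parts of $\Phi$ separately. Write $\Phi(x,y)=x^\st\Phi y$, and similarly for $\cS$.

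Suppose $(\st,\ep_2)=(T,-1)$. Every vector is isotropic, so $\Phi=0$ if $b=1$. If $b=2$, then $\cS(x,y)=0$ implies $\Phi(x,y)=0$, so $\Phi y\in\K\cS y$ for all $y$. Hence $\Phi=\diag(\Phi_1,0)$, and every nonzero vector is an eigenvector of $\cS_1^{-1}\Phi_1$. This matrix is therefore scalar.

Suppose $(\st,\ep_2)=(T,1)$ and $b=2$. Isotropic vectors span $\K^m$, so it suffices to show that $\Phi(e,f)=0$ for isotropic $e,f$. This is the hypothesis if $\cS(e,f)=0$. Otherwise scale so that $\cS(e,f)=1$, and choose isotropic $e',f'$ orthogonal to $e,f$ with $\cS(e',f')=1$. The isotropic matrices $[e+e',\ f-f']$ and $[e+f',\ f-e']$ give $\Phi(e,f)\mp\Phi(e',f')=0$. Hence $\Phi(e,f)=0$.

In the remaining cases $b=1$, and after scaling $\cS$ and $\Phi$ are both symmetric or both Hermitian. Take isotropic $e,f$ with $\cS(e,f)=1$. In the Hermitian case $e+\ii f$ is isotropic, so $\Phi(e,f)$ is real. Subtracting $\Phi(e,f)\cS$, we may assume that $\Phi$ vanishes on the span of $e$ and $f$. For $x$ orthogonal to $e,f$ and real $\tau\ne0$, the vector $x+\tau e-\cS(x,x)f/(2\tau)$ is isotropic. Comparing powers of $\tau$ gives $\Phi(x,x)=0$ and $\Phi(x,e)+\Phi(e,x)=0$. Hence $\Phi(x,e)=0$ (use also $\ii x$ in the Hermitian case). In the same way $\Phi(x,f)=0$. Thus $\Phi=0$.
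\end{proof}

\begin{proposition}\label{nonsing}
Let $q\le w(\cS)$ be a positive multiple of $b$. If $\rank(\mu\cS+\cH)\ge q$ for all $\mu\in\C$, then there is an isotropic $V\in\K^{m\times q}$ such that $V^\st\cH V$ is nonsingular.
\end{proposition}

\begin{proof}
The hypothesis gives $\cH\notin\C\cS$. By Lemma \ref{prop}, $\det(V^\st\cH V)$ does not vanish identically on $\cV_b$. This settles the case $q=b$. Let $q\ge2b$ and use induction. Put $r=\rank\cS\ge2q$. By Lemma \ref{dense}(b), $\cV_b$ is a single family.

For $\mu\in\C$ write $L=\mu\cS+\cH$ and $\rho=\rank L$. Put $s=\min(b,r-\rho)$ if $\rho<r$, and $s=0$ otherwise. Only finitely many $\mu$ have $s>0$, because some $r\times r$ minor of $L$ has degree $r$ in $\mu$. For such a $\mu$, let $\mathcal K$ be either $\ker L$ or $\ker L^\st$, taken in $\C^m$. Then $\dim\cS\mathcal K\ge r-\rho\ge s$. Choose $F\in\C^{m\times b}$ of rank $b$ whose first $s$ columns lie in $\cS\mathcal K$. If $\Omega_0$ is a nonsingular $\ep_1$-symmetric $b\times b$ matrix, then $F\Omega_0F^\st$ has rank $b<r$, so it does not lie in $\C\cS$. By Lemma \ref{prop}, $\det(V^\st F)$ does not vanish identically on $\cV_b$.

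By Lemma \ref{dense}(c), a single $V\in\cV_b$ makes all these finitely many determinants nonzero. For this $V$, the matrix $V^\st\cH V$ is nonsingular, and for every $\mu$ the map $V^\st\cS$ has rank at least $s$ on both $\ker L$ and $\ker L^\st$.

Let $\Pi=\ker V^\st\cS$, which has codimension $b$. The images of its complex span in $\C^m/\ker L$ and in $\C^m/\ker L^\st$ have codimension at most $b-s$. Since $L$ pairs these two $\rho$-dimensional spaces nondegenerately, the form $L$ restricted to $\Pi$ has rank at least $\rho-2(b-s)$. If $s=b$, this number is $\rho\ge q$. If $s<b$, then $\rho\ge r-s$, and the number is at least $r-2b\ge q$.

Now $\Pi=\range V\oplus\Pi'$, where $\Pi'=\Pi\cap\ker V^\st\cH$. In this decomposition the restricted pencil is $\diag(V^\st\cH V,\ \mu\cS'+\cH')$. Thus $\rank(\mu\cS'+\cH')\ge q-b$ for all $\mu$. Moreover $\cS'$ is the form induced on $\Pi/\range V$, so $w(\cS')=w(\cS)-b$. Induction gives a suitable $V'$ with $q-b$ columns in $\Pi'$, and $[V\ V']$ is the required matrix.
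\end{proof}

For $\K=\C$, the next result is closely related to the description of higher rank numerical ranges by Li and Sze \cite{LS}. We also need the real symmetric and real skew-symmetric cases, and we give a direct proof for all three.

\begin{proposition}\label{defin}
Suppose $\ep_1=1$, and $\st=*$ or $\K=\R$. Let $1\le q\le w(\cS)$. If $\pi(t\theta\cS+\cH)\ge q$ for all $t\in\R$, then there is an isotropic $V\in\K^{m\times q}$ with $V^*\cH V>0$.
\end{proposition}

\begin{proof}
The matrix $\theta\cS$ has at least $q$ eigenvalues of each sign. Hence the $q$th largest eigenvalue of $t\theta\cS+\cH$ tends to $+\infty$ as $|t|\to\infty$. It is continuous and positive, so it is at least $2\delta$ for some $\delta>0$. Every $\cH'$ with $\cH-\delta I<\cH'<\cH$ therefore satisfies the hypothesis, and a matrix $V$ that works for $\cH'$ works for $\cH$.

These $\cH'$ form an open set. So we may assume that $\cH$ is nonsingular on $\ker\cS$, and hence, after a congruence, that $\cH=\diag(\cH_1,\cH_0)$ conformably with $\cS=\diag(\cS_1,0)$. We may also assume that $\lam\cS_1+\cH_1$ has simple eigenvalues, since its discriminant is a nonzero polynomial in $\cH_1$. Eigenvectors for $\lam$ and $\lam'$ are orthogonal for both sesquilinear forms unless $\lam'=\ep_2\overline\lam$. The pencil is thus a direct sum over $\K$ of the following three parts.

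\emph{The kernel of $\cS$.} It contributes $\pi(\cH_0)$ to $\pi(t\theta\cS+\cH)$, and it contains an isotropic subspace of that dimension on which $\cH>0$.

\emph{Eigenvalues off the line $\theta\R$.} Let this part have order $2c$. We claim that it contains a $c$-dimensional isotropic subspace on which $\cH>0$.

If $\K=\R$ and $\ep_2=1$, the part is a sum of $2\times2$ blocks. In each block $\cS$ is indefinite, so we may take $\cS=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The determinant $h_{11}h_{22}-(t+h_{12})^2$ has no real root, so $h_{11}h_{22}<0$. One of the two coordinate vectors is then as required.

In the other cases we may assume $\ep_2=-1$ for this step, multiplying $\cS$ by $\ii$ if necessary. The spectral subspaces for the open left and right half-planes are defined over $\K$. In suitable bases of them,
\[
\cS=\mat{0&I\\-I&0},\qquad \cH=\mat{0&A\\A^*&0},
\]
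with $\sigma(A)$ in the open right half-plane. Take the range of $\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$, where $Y=Y^*$ solves $AY+YA^*=I$. This proves the claim.

On this part $t\theta\cS+\cH$ is nonsingular for all real $t$, and for large $t$ it has the inertia of $\theta\cS$. So it has exactly $c$ positive eigenvalues for every $t$.

\emph{Eigenvalues on the line $\theta\R$.} If $\K=\C$ or $\ep_2=1$, then $t\theta\cS+\cH$ is here a sum of scalar blocks $t-\alpha_i$ and $\beta_j-t$. If $\alpha_i<\beta_j$, the vector $(1,1)$ in the sum of these two blocks is isotropic, and $\cH$ takes the value $\beta_j-\alpha_i>0$ on it.

If $\K=\R$ and $\ep_2=-1$, then $\det(\lam\cS_1+\cH_1)$ is even, so its simple roots are nonzero. We obtain $2\times2$ blocks with $\cS=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\cH$ definite. After a congruence of determinant one, $\cH=-\alpha_iI_2$ or $\cH=\beta_jI_2$, with $\alpha_i,\beta_j>0$. The eigenvalues of $t\theta\cS+\cH$ on these blocks are $-\alpha_i\pm t$ and $\beta_j\pm t$. A $\beta$-block alone contains an isotropic line on which $\cH>0$. If $\alpha_i<\beta_j$, the sum of the two blocks contains the isotropic plane $\{(x,\diag(1,-1)x):x\in\R^2\}$, on which $\cH>0$.

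\emph{Assembling the parts.} Put $u=\pi(\cH_0)+c$, and add to $u$ the number of $\beta$-blocks if $\K=\R$ and $\ep_2=-1$. Then
\[
\pi(t\theta\cS+\cH)=u+\#\{i:\alpha_i<t\}+\#\{j:\beta_j>t\},
\]
where $t\ge0$ if $\K=\R$ and $\ep_2=-1$. Form the bipartite graph that joins $\alpha_i$ to $\beta_j$ when $\alpha_i<\beta_j$. By the above, a matching with $s$ edges yields an isotropic subspace of dimension $u+s$ on which $\cH>0$.

By K\"onig's theorem, the largest such $s$ is the size of some vertex cover. Let $t$ be the smallest $\alpha_i$ outside this cover, or a sufficiently large positive number if there is none. The cover contains every $\alpha_i<t$ and every $\beta_j>t$. Hence $u+s\ge\pi(t\theta\cS+\cH)\ge q$.
\end{proof}

\section{Perturbations that preserve the fixed invariant pair}

\subsection{Normalized perturbations}

Fix $Q\in\Q_n$ and a splitting of order $p$. By Proposition \ref{spec}(a), a normalized solution can have type $S_a$ only if $(\Lam_a,S_a)$ is admissible. The following reduction uses the spectral decomposition in the same way as \cite{CX,ZWM}.

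\begin{theorem}\label{param}
Let $(\Lam_a,S_a)$ be admissible of order $p$.
\begin{itemize}
\item[(a)] A matrix $X_a$ belongs to a normalized solution of type $S_a$ if and only if $X_a\Gam_aX_a^\st=X_c\Gam_cX_c^\st$ and
\[
W=M^{-1}-X_c\Lam_c\Gam_cX_c^\st+X_a\Lam_a\Gam_aX_a^\st
\]
is nonsingular. The solution is then unique, and $M_\triangle=W^{-1}$.
\item[(b)] If such a solution exists, then $S_a\cong S_c$.
\item[(c)] Let $P\Gam_aP^\st=\Gam_c$ and $X_a=X_cP$, and define $\Theta$ and $R$ by \eqref{ThetaR}. Then $W=M^{-1}+X_c(\Theta-\Lam_c)\Gam_cX_c^\st$. This matrix is nonsingular if and only if $R$ is, and the solution is then \eqref{GAformula}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Proposition \ref{spec}(a) gives $X_f\Gam_fX_f^\st=-X_c\Gam_cX_c^\st$ and $X_f\Lam_f\Gam_fX_f^\st=M^{-1}-X_c\Lam_c\Gam_cX_c^\st$. Now apply both parts of that proposition to $[X_a\ X_f]$, $\diag(\Lam_a,\Lam_f)$ and $\diag(S_a,S_f)$.

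(b) The nonsingular forms $\diag(S_c,S_f)$ and $\diag(S_a,S_f)$ are each congruent to a matrix of the shape $\cA$. So each has an isotropic subspace of half its order, and each is congruent to $\left[\begin{smallmatrix}0&I\\ \ep_2I&0\end{smallmatrix}\right]$. Cancel $S_f$.

(c) We have $P\Lam_a\Gam_aP^\st=\Theta\Gam_c$, which gives the formula for $W$. Put $Y=(\Theta-\Lam_c)\Gam_c$. Then $\det(MW)=\det(I+M_cY)$ and $I+M_cY=R\Gam_c$. If $R$ is nonsingular, the Woodbury formula gives
\[
W^{-1}=M+MX_c(\Lam_c-\Theta)R^{-1}X_c^\st M .
\]
So the solution and \eqref{GAformula} have the same leading coefficient and a common standard pair. They are therefore equal.
\end{proof}

\subsection{Arbitrary structured perturbations}

We now show that, for generic $Q$ and $p\le n-\sqrt{8n}$, normalization only fixes a scalar factor. For real symmetric polynomials such a factor appears in the formulas of \cite{KD}, and a threshold of order $\sqrt n$ appears in the related inverse problem of \cite{CKLX}.

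\begin{lemma}\label{sumset}
If $\ell\ge1$ and $2\ell\le h\le \ell(\ell+1)/2+1$, there is $U\in\C^{h\times\ell}$ such that a complex diagonal matrix $E$ satisfies $U^TEU=0$ exactly when $E$ is scalar.
\end{lemma}

\begin{proof}
Every integer from $2\ell-1$ to $\ell(\ell+1)/2$ is the size of the sumset $A+A$ for some set $A$ of $\ell$ integers. This was observed by Erd\H os and Szemer\'edi and is proved in \cite[Theorem 5]{N}. Choose $A$ with $|A+A|=h-1$, and choose $0<t_1<\dots<t_h$. By Descartes' rule of signs, all maximal minors of the $(h-1)\times h$ matrix $(t_j^s)_{s\in A+A,\,j}$ are nonzero. So its kernel is spanned by a vector $v$ with no zero entry. Put $U=(\sqrt{v_j}\,t_j^a)_{j,\,a\in A}$. Then $U^T\diag(e_j)U=0$ means that $(e_jv_j)_j$ lies in this kernel, that is, that all $e_j$ are equal.
\end{proof}

\begin{theorem}\label{generic}
Let $1\le p\le n-\sqrt{8n}$. There is an open dense set $\mathcal G\subseteq\Q_n$ with the following property. For $Q\in\mathcal G$, any splitting of order $p$, and any $\Lam_a$ with $\sigma(\Lam_a)\cap\sigma(\Lam_f)=\emptyset$, every solution of {\bf (P)} is $c$ times a normalized solution, for some nonzero $c=c^\st\in\K$.
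\end{theorem}

\begin{proof}
Put $k=n-p$ and $f=2n-p$. We consider only those $Q$ whose eigenvalues are simple or, in the skew-symmetric case, whose Pfaffian has simple roots. They form an open dense set, since block diagonal examples show that the relevant discriminant is not identically zero. In the skew-symmetric case each eigenvalue is then double and semisimple, and every admissible pair has even multiplicities.

In all cases, therefore, $\Lam_c$ and $\Lam_f$ have disjoint spectra. Up to a change of bases there are finitely many splittings, and locally they vary continuously with $Q$. We restrict further to the open dense set on which $\rank X_f$ is locally constant for each splitting.

Let $\cE$ be the algebra of complex polynomials in $\Lam_f^2$ if $(\st,\eta)=(T,-1)$, and in $\Lam_f$ otherwise. We claim that $S_f^{-1}\widetilde S\in\cE$ whenever $(\Lam_f,\widetilde S)$ is admissible. This is seen in a complex eigenbasis of $\Lam_f$, in two cases.
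\begin{itemize}
\item[(I)] If $\st=*$ or $Q$ is symmetric, then $\cE$ consists of all diagonal matrices, and $S_f^{-1}\widetilde S$ commutes with $\Lam_f$. In the symmetric case we scale the basis so that $S_f=I$.
\item[(II)] Otherwise we can arrange that $\Lam_f=\diag(\Lam_0,\eta\Lam_0)$ and $S_f=\left[\begin{smallmatrix}0&I\\ \ep_2I&0\end{smallmatrix}\right]$. Then $\cE$ consists of the matrices $\diag(E_0,E_0)$ with $E_0$ diagonal, and admissibility forces $\widetilde S=\left[\begin{smallmatrix}0&E_0\\ \ep_2E_0&0\end{smallmatrix}\right]$ for such an $E_0$.
\end{itemize}

Let the columns of $Y$ be a basis of $\ker X_f$, which has dimension at least $k$. By \eqref{gram}, $Y^\st S_fY=0$. Call the splitting \emph{rigid} if the only $E\in\cE$ with $Y^\st S_fEY=0$ are the scalar matrices.

Suppose that the splitting is rigid and that $Q_\triangle$ is a solution. Since $\sigma(\Lam_a)$ is disjoint from $\sigma(\Lam_f)=\sigma(\eta\Lam_f^\st)$, the Gram matrix of the new standard pair is block diagonal. Let $\widetilde S$ be its second block. Then $(\Lam_f,\widetilde S)$ is admissible, and $Y^\st\widetilde SY=0$ by \eqref{gram}. Hence $\widetilde S=cS_f$ with $0\ne c=c^\st\in\K$, and $c^{-1}Q_\triangle$ is normalized.

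Rigidity is an open condition, because $\cE$ and $\ker X_f$ vary continuously. As there are finitely many splittings, it remains to make a given splitting rigid by an arbitrarily small perturbation.

Let $G$ and $G_\C$ be the groups attached to $S_f$. For $g\in G$ near $I$, replace $X_f$ by $X_fg^{-1}$ and keep $X_c,\Lam_c,\Lam_f,S_c,S_f$. Proposition \ref{spec}(b) produces a polynomial near $Q$ with this splitting. Let $Y_0$ consist of $k$ columns of $Y$, and put $Z_0=Y_0^\st S_f$. The new kernel contains the range of $gY_0$, and $(gY_0)^\st S_f=Z_0g^{-1}$. So the new splitting is rigid if the kernel of
\[
\varphi_g:\cE\to\C^{k\times k},\qquad E\mapsto Z_0g^{-1}EgY_0,
\]
is $\C I$. The map $\varphi_g$ is holomorphic in $g\in G_\C$ and always annihilates $I$. By the identity principle, applied to its minors of order $\dim\cE-1$, it suffices to find one $g\in G_\C$ with $\ker\varphi_g=\C I$.

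As $g$ runs through $G_\C$, the pair $(Z_0g^{-1},gY_0)$ runs through all pairs $(Z_1,Y_1)$ of complex matrices of rank $k$ with $Z_1Y_1=0$, subject to $Z_1=Y_1^TS_f$ if $\st=T$. For $\st=*$ this is a change of basis. For $\st=T$ it is Lemma \ref{dense}(b) over $\C$, since $f>2k$.

In case (I), take $U$ from Lemma \ref{sumset} with $\ell=k$ and $h=f=n+k$. This is allowed because $k\le n$ and $k(k-1)/2\ge k^2/4\ge n$. Extend $\range U$ to a $k$-dimensional subspace that is isotropic for $x^Ty$. Let $Y_1$ be a basis matrix of it, and put $Z_1=Y_1^T$.

In case (II), take $\ell=\lfloor k/2\rfloor$ and $h=f/2$. This is allowed because
\[
2\ell\le k\le h\le n\le k^2/8\le \ell(\ell+1)/2+1/8 .
\]
Extend the range of $\diag(U,U)$ to a $k$-dimensional $S_f$-isotropic subspace with basis matrix $Y_1$, and put $Z_1=Y_1^TS_f$.

In both cases, Lemma \ref{sumset} shows that $E\in\cE$ and $Z_1EY_1=0$ force $E$ to be scalar.
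\end{proof}

\section{Solvability of the SEEP for structured quadratic polynomials}

Let $q=\rank M_c$. Factor $M_c=J\Omega J^\st$, where $J\in\K^{p\times q}$ has rank $q$ and $\Omega$ is nonsingular and $\ep_1$-symmetric. If $M>0$, take $\Omega=I_q$. Define the pencils
\begin{equation}\label{pencils}
N(\mu)=\Omega^{-1}+J^\st(\mu I-\Lam_c)\Gam_cJ,\qquad L_a(\mu)=(\Lam_a-\mu I)\Gam_a .
\end{equation}
Neither of them involves $(X_f,\Lam_f)$.

For any $Y\in\C^{p\times p}$, the equality $\dim\ker(I+AB)=\dim\ker(I+BA)$ gives
\begin{equation}\label{null}
\dim\ker(M^{-1}+X_cYX_c^\st)=\dim\ker(I_p+M_cY)=\dim\ker(\Omega^{-1}+J^\st YJ).
\end{equation}
If $M>0$, then $M^{1/2}X_c=UJ^*$ for some $U$ with orthonormal columns. For Hermitian $Y$ this gives
\begin{equation}\label{pos}
\pi(M^{-1}+X_cYX_c^*)=n-q+\pi(I_q+J^*YJ).
\end{equation}

\begin{theorem}\label{main}
Let $Q\in\Q_n(\st,\ep_1,\ep_2)$ have a splitting of order $p$, and let $\Lam_a\in\K^{p\times p}$. In (a)--(c), let $(\Lam_a,S_a)$ be admissible.
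\begin{itemize}
\item[(a)] A normalized solution of type $S_a$ exists if and only if $S_a\cong S_c$ and
\begin{equation}\label{rankcond}
\rank N(\mu)+\rank L_a(\mu)\ge q\qquad\text{for all }\mu\in\C .
\end{equation}
In that case there is one of the form \eqref{GAformula}.
\item[(b)] Let $M>0$. A normalized solution of type $S_a$ with $M_\triangle>0$ exists if and only if $S_a\cong S_c$ and
\begin{equation}\label{incond}
\pi\bigl(N(t\theta)\bigr)+\pi\bigl(L_a(t\theta)\bigr)\ge q\qquad\text{for all }t\in\R .
\end{equation}
In that case there is one of the form \eqref{GAformula}.
\item[(c)] Every solution as in (b) satisfies
\[
\In(K_\triangle)=\In(K)+\In(-S_a\Lam_a)-\In(-S_c\Lam_c).
\]
In particular, if $K>0$, then $K_\triangle>0$ if and only if $\In(S_a\Lam_a)=\In(S_c\Lam_c)$.
\item[(d)] Suppose that $p\le n-\sqrt{8n}$, $Q\in\mathcal G$ and $\sigma(\Lam_a)\cap\sigma(\Lam_f)=\emptyset$. Then {\bf (P)} is solvable if and only if the conditions in (a) hold for some $S_a$ with $(\Lam_a,S_a)$ admissible. If $M>0$, it has a solution with $M_\triangle>0$ if and only if the conditions in (b) hold for some such $S_a$, and every solution with $M_\triangle>0$ is a positive multiple of a normalized one.
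\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity in (a) and (b).} The congruence is Theorem \ref{param}(b). By Theorem \ref{param}(a), for every $\mu\in\C$,
\begin{equation}\label{twoterms}
M_\triangle^{-1}=\bigl(M^{-1}+X_c(\mu I-\Lam_c)\Gam_cX_c^\st\bigr)+X_aL_a(\mu)X_a^\st .
\end{equation}
By \eqref{null}, the first summand has rank $n-q+\rank N(\mu)$. The second has rank at most $\rank L_a(\mu)$. Since the sum has rank $n$, we obtain \eqref{rankcond}. For $\mu=t\theta$, the same argument with \eqref{pos} and the inequality $\pi(A+B)\le\pi(A)+\pi(B)$ gives \eqref{incond}.

\emph{Sufficiency in (a) and (b).} By Theorem \ref{param}(c), \eqref{null} and \eqref{pos}, it is enough to find $P$ with $P\Gam_aP^\st=\Gam_c$ such that
\begin{equation}\label{goal}
\Omega^{-1}+J^\st(\Theta-\Lam_c)\Gam_cJ=N(0)+(P^\st J)^\st\Lam_a\Gam_a(P^\st J)
\end{equation}
is nonsingular in case (a), and positive definite in case (b). Since $S_a\cong S_c$, there is $P_0$ with $P_0\Gam_aP_0^\st=\Gam_c$. If $q=0$, take $P=P_0$. Otherwise put
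\[
\cS=\mat{J^\st\Gam_cJ&0\\0&-\Gam_a},\qquad \cH=\mat{N(0)&0\\0&\Lam_a\Gam_a},\qquad V_0=\mat{I_q\\P_0^\st J}.
\]
Then $V_0\in\cV_q$, so $q\le w(\cS)$. Also $\mu\cS+\cH=\diag(N(\mu),L_a(\mu))$. If $b=2$, then $q$ is even, because $M_c$ is skew-symmetric. Proposition \ref{nonsing} in case (a), or Proposition \ref{defin} in case (b), gives an isotropic $V$ with $q$ columns such that $V^\st\cH V$ is nonsingular, or positive definite. This property survives small perturbations of $V$.

By Lemma \ref{dense}(a) we may assume that $V\in\cV_q$. By Lemma \ref{dense}(b) we may assume that $V$ lies in the family of $V_0$, after replacing $P_0^\st$ by $hP_0^\st$ for a reflection $h$ of $\Gam_a$ if necessary. Let $V'$ denote the first $q$ rows of $V$, and $V''$ the last $p$ rows. The polynomial $\det V'\cdot\det\bigl((V'')^*V''\bigr)$ is nonzero at $V_0$. By Lemma \ref{dense}(c) we may assume that it is nonzero at $V$.

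Then $J_a=V''(V')^{-1}$ has rank $q$ and satisfies
\[
J_a^\st\Gam_aJ_a=J^\st\Gam_cJ=(P_0^\st J)^\st\Gam_a(P_0^\st J).
\]
By Witt's theorem, $J_a=gP_0^\st J$ for some $g$ with $g^\st\Gam_ag=\Gam_a$. Take $P=P_0g^\st$. Then $P\Gam_aP^\st=\Gam_c$ and $P^\st J=J_a$. So \eqref{goal} is congruent to $V^\st\cH V$, as required.

\emph{Part (c).} By Proposition \ref{spec}(a),
\[
\diag(-S_c\Lam_c,-S_f\Lam_f)\cong\diag(K,-\eta M),\qquad
\diag(-S_a\Lam_a,-S_f\Lam_f)\cong\diag(K_\triangle,-\eta M_\triangle).
\]
Subtract the inertias, using $\In(M)=\In(M_\triangle)$.

\emph{Part (d).} This follows from (a), (b) and Theorem \ref{generic}, once we know that for $M>0$ no normalized solution has $M_\triangle<0$. Take $\mu=t\theta$ in \eqref{twoterms} with $t$ large. Then $(\mu I-\Lam_c)\Gam_c$ and $L_a(\mu)$ have the inertias of $\theta\Gam_c$ and $-\theta\Gam_a$. Since $\Gam_a\cong\Gam_c$, they have $p$ negative eigenvalues in total. Hence $\pi(M_\triangle^{-1})\ge n-p>0$.
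\end{proof}

\begin{remark}
All these conditions are finite tests. Since $q\le p$, \eqref{rankcond} can fail only at an eigenvalue of $\Lam_a$. The left side of \eqref{incond} is constant between the finitely many points where one of the two pencils drops rank. Finally, the conditions depend on $S_a$ only through the congruence class of the pencil $L_a$. For a given $\Lam_a$ there are finitely many such classes, distinguished by the sign characteristic \cite{LR,T}. A rank condition of the same shape as \eqref{rankcond} is classical for differences of unstructured matrices with prescribed similarity classes \cite{OSS}.
\end{remark}

The first corollary says exactly when the hypotheses of \cite[Theorem 3.8]{GA} can be met for a splitting. Put $R(\mu)=S_c+M_c(\mu I-\Lam_c)$.

\begin{corollary}\label{corP}
There is a nonsingular $P$ for which $R$ in \eqref{ThetaR} is nonsingular and $S_c\Theta$ is $\ep_1$-symmetric if and only if $(\Lam_a,S_a)$ is admissible for some $S_a\cong S_c$ and
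\[
\rank R(\mu)\ge\dim\ker(\Lam_a-\mu I)\qquad\text{for all }\mu\in\sigma(\Lam_a).
\]
If $\Lam_a$ is nonderogatory, this inequality excludes at most one number from $\sigma(\Lam_a)$.
\end{corollary}

\begin{proof}
By \eqref{null}, $\dim\ker N(\mu)=\dim\ker R(\mu)$, so the inequality is equivalent to \eqref{rankcond}. Given $P$, take $S_a=P^\st S_cP$ and apply Theorems \ref{param}(c) and \ref{main}(a). Conversely, the matrix $P$ constructed in the proof of Theorem \ref{main} has both properties. For nonderogatory $\Lam_a$ the inequality reads $R(\mu)\ne0$. If $R(\mu)$ vanished at two points, we would have $M_c=0$ and then $S_c=0$, which is impossible.
\end{proof}

\begin{corollary}\label{corH}
Let $Q$ be Hermitian or real symmetric, with a splitting of order $p$.
\begin{itemize}
\item[(a)] Let $\Lam_a$ have $p$ distinct eigenvalues, closed under conjugation, of which $r$ are real. A normalized solution exists if and only if $r\ge|\pi(S_c)-\pi(-S_c)|$ and $R(\mu)\neq0$ for all $\mu\in\sigma(\Lam_a)$.
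\item[(b)] Let $M,K>0$ and let $(\Lam_a,S_a)$ be admissible. If neither $\Lam_c$ nor $\Lam_a$ has a real eigenvalue, then there is a solution with $M_\triangle,K_\triangle>0$, whatever the Jordan structures.
\end{itemize}
\end{corollary}

\begin{proof}
(a) In an admissible $S_a$, each nonreal pair contributes $0$ to the signature, and each real eigenvalue contributes $1$ or $-1$ at our choice. Both $r$ and the signature of $S_c$ have the parity of $p$. So $S_a\cong S_c$ can be arranged exactly under the stated bound on $r$. The rank condition is handled as in Corollary \ref{corP}.

(b) The matrix $L_a(t)$ is nonsingular for all real $t$, so its inertia is constant. Letting $t\to\pm\infty$ shows that $L_a(t)$, $S_a$ and $S_a\Lam_a\cong L_a(0)$ all have $p/2$ eigenvalues of each sign. The same holds for $(\Lam_c,S_c)$. Now $Q$ itself is a normalized solution for the target $(\Lam_c,S_c)$, so \eqref{incond} holds for that target. It therefore holds for $(\Lam_a,S_a)$. Apply Theorem \ref{main}(b) and (c).
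\end{proof}

Part (a) covers the conversion of real eigenvalues into nonreal pairs and back, which the construction in \cite[Corollary 4.1]{GA} does not.

\section{Numerical examples}

Both examples are real symmetric and use exact arithmetic. The nonexistence statements in them concern normalized solutions.

\begin{example}
Let
\[
Q(\lam)=\mat{(\lam+1)(\lam+3)&\lam+1\\ \lam+1&\lam^2+\lam+1},\qquad X_c=\mat{1\\0},\qquad \Lam_c=-1 .
\]
Then $M=I$, $K>0$, $S_c=2$ and $N(\mu)=(\mu+3)/2$. By Theorem \ref{main}, the eigenvalue $-1$ can be moved to $a\in\R$ exactly when $a\ne-3$. It can be moved with $M_\triangle>0$ exactly when $a>-3$, and with $M_\triangle,K_\triangle>0$ exactly when $-3<a<0$.

For $a=-3$ we have $R=0$ for every $P$, although $M_c=1$. So a nonsingular $M_c$ does not guarantee a $P$ with nonsingular $R$, contrary to the discussion after \cite[Theorem 3.8]{GA}.
\end{example}

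\begin{example}
Let
\[
M=\mat{5&-3&0\\-3&2&0\\0&0&1},\qquad D=\mat{29&-27&2\\-27&25&-1\\2&-1&9},\qquad K=\mat{42&-54&5\\-54&78&-5\\5&-5&19}.
\]
Here $M,K>0$. With $d(\lam)=(\lam+3)(\lam+6)$ we have $\det Q(\lam)=(\lam+2)(\lam+10)(d(\lam)^2+3)$. We fix the four nonreal roots of $d^2+3$, whose eigenvectors are $(\lam+6,\ \lam+3,\ -d(\lam))^T$. The eigenvalues $-2$ and $-10$ belong to
\[
X_c=\mat{I_2\\0},\qquad \Lam_c=\mat{-1&-3\\3&-11},\qquad S_c=\mat{1&0\\0&-1}.
\]
The pencil $N(\mu)$ is congruent to $M_c^{-1}+(\mu I-\Lam_c)\Gam_c=\diag(\mu+3,\,-\mu-6)$, which never vanishes. By Corollary \ref{corH}(a), the two eigenvalues can be replaced by any two distinct real numbers or by any nonreal conjugate pair.

Positivity is much more restrictive. We have $\pi(N(t))=0$ on $[-6,-3]$ and $\pi(N(t))=1$ elsewhere. So \eqref{incond} requires $L_a(t)>0$ on $[-6,-3]$, and $L_a(t)$ is then congruent to $\diag(a_+-t,\ t-a_-)$ with $a_\pm$ real. Thus $M_\triangle>0$ is attainable exactly for the real targets with $a_-<-6$ and $a_+>-3$. In addition, $K_\triangle>0$ holds exactly when $a_+<0$. For instance, the targets $-1$ and $-8$ are embedded by
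\[
Q_\triangle(\lam)=\frac12\mat{(\lam+1)(\lam+3)&0&\lam+1\\0&(\lam+6)(\lam+8)&\lam+8\\ \lam+1&\lam+8&2d(\lam)+2}.
\]
\end{example}

\medskip
\noindent{\bf Conclusion.} For all eight structures, the existence of a normalized update with no spillover is decided by a congruence condition and a rank inequality. When $M>0$, an inertia inequality decides whether such an update can keep the mass matrix positive definite, and the inertia of the stiffness matrix follows. These conditions are always sufficient for {\bf (P)}. We have proved them necessary for arbitrary solutions when $Q$ is generic, $p\le n-\sqrt{8n}$ and the new eigenvalues avoid the fixed ones. Solutions that are not normalized outside this range, and definiteness of the damping matrix, are not treated here.

\begin{thebibliography}{99}
\small
\bibitem{CKLX} Y.-F. Cai, Y.-C. Kuo, W.-W. Lin and S.-F. Xu, Solutions to a quadratic inverse eigenvalue problem, \emph{Linear Algebra Appl.} 430 (2009).
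\bibitem{CCL} D. Chu, M. Chu and W.-W. Lin, Quadratic model updating with symmetry, positive definiteness, and no spill-over, \emph{SIAM J. Matrix Anal. Appl.} 31 (2009).
\bibitem{CX} M. T. Chu and S.-F. Xu, Spectral decomposition of real symmetric quadratic $\lambda$-matrices and its applications, \emph{Math. Comp.} 78 (2009).
\bibitem{GA} T. Ganai and B. Adhikari, Eigenvalue embedding problem for quadratic regular matrix polynomials with symmetry structures, arXiv:2104.10883 (2021). Statement numbers refer to this version.
\bibitem{KD} Y.-C. Kuo and B. N. Datta, Quadratic model updating with no spill-over and incomplete measured data: existence and computation of solution, \emph{Linear Algebra Appl.} 436 (2012).
\bibitem{L} P. Lancaster, Model-updating for symmetric quadratic eigenvalue problems, MIMS EPrint 2006.407.
\bibitem{LR} P. Lancaster and L. Rodman, Canonical forms for Hermitian matrix pairs under strict equivalence and congruence, \emph{SIAM Rev.} 47 (2005).
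\bibitem{LS} C.-K. Li and N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, \emph{Proc. Amer. Math. Soc.} 136 (2008).
\bibitem{MD} X. Mao and H. Dai, Structure preserving eigenvalue embedding for undamped gyroscopic systems, \emph{Appl. Math. Model.} 38 (2014).
\bibitem{N} M. B. Nathanson, Problems in additive number theory, VI: sizes of sumsets of finite sets, arXiv:2411.02365.
\bibitem{OSS} G. N. de Oliveira, E. Marques de S\'a and J. A. Dias da Silva, On the eigenvalues of the matrix $A+XBX^{-1}$, \emph{Linear Multilinear Algebra} 5 (1977).
\bibitem{T} R. C. Thompson, Pencils of complex and real symmetric and skew matrices, \emph{Linear Algebra Appl.} 147 (1991).
\bibitem{ZWM} K. Zhao, X. Wang and X. Ma, A new approach for the model updating of $(\star,\epsilon)$-palindromic systems with no spill-over, arXiv:2605.00328 (2026).
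\bibitem{ZYL} K. Zhao, S. Yuan and Z. Liu, Spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials, arXiv:2606.07176 (2026).
\end{thebibliography}

\end{document}
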